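\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Local Monte Carlo Method of Subpolynomial Cost\\
for Well-Conditioned Walk-Summable Linear Systems}
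\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating $\langle\vh,\vx\rangle$ for a system $\vx=\mH\vx+\vb$
with $n$ unknowns and $\rho(\mH^+)<1$, where $H^+_{i,j}=|H_{i,j}|$. Wu and
Gleich solve such systems by a random walk that is built from global passes
over $\mH$, and they ask for a purely local method. We give a method that only
takes random steps along rows and columns. Suppose that $\mH$ is symmetric and
that its absolute row sums, $\kappa=1/(1-\rho(\mH^+))$ and $1/\epsilon$ are
polylogarithmic in $n$. Then the method reaches error
$\epsilon\norm{\vh}_2\norm{\vb}_2$ in
$\exp O(\sqrt{\log n\log\log n})=n^{o(1)}$ steps. The same holds for
nonsymmetric $\mH$ if the powers of $\mH^+$ decay comparably in the spectral
norm. The exponent is nearly optimal. For symmetric matrices with at most six
nonzeros per row and $\log^3n\le\kappa\le n^{1/(\log\log n)^2}$, the worst-case
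number of rows needed to estimate one entry of $(\mI-\mH)^{-1}$ to error $1/3$
lies between $\exp\Omega(\sqrt{\log n\log\kappa/\log\log n})$ and
$\exp O(\sqrt{\log n\log\kappa})$. As an application, the acceptance
probability of a sparse stoquastic adiabatic computation on $q$ qubits with
inverse-polynomial gap can be estimated classically in time
$2^{O(\sqrt{q\log q})}$.
\end{abstract}

\section{Introduction}
\label{sec_intro}
A random walk can estimate one component of the solution of a linear system
while reading very little of the matrix. This makes Monte Carlo methods usable
on systems that are too large to be read even once. The classical guarantees,
however, need a form of diagonal dominance. This paper determines, up to a
small factor in the exponent, how much of a sparse symmetric matrix must be
read when we only know that the underlying sum over walks converges absolutely
at a given rate.

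\subsection{The standard and multi-way Monte Carlo methods}
Let $\mH\in\mathbb{R}^{n\times n}$, and suppose that we want
\[
\langle\vh,\vx\rangle=\sum_{\ell\ge0}\langle\vh,\mH^\ell\vb\rangle,
\qquad\text{where }\vx=\mH\vx+\vb .
\]
The method of Ulam and von Neumann~\cite{FL} moves from $i$ to $j$ with
probability proportional to $|H_{i,j}|$. At each move, the magnitude of its
weight is multiplied by the absolute sum of row $i$. If these sums are below
one, the weights decay. Otherwise the variance can be infinite~\cite{JML}.

Wu and Gleich~\cite{WG} obtain finite variance whenever $\rho(\mH^+)<1$, a
condition also known as walk-summability. Their multi-way walk tilts its
transitions by the row sums of powers of $\mH^+$. Computing these takes
repeated passes over the whole matrix, and they leave open whether a purely
local method can avoid this work. Recomputing the row sums on demand by a
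branching walk is expensive. Even for symmetric $\mH$, the row sums of the
powers, and hence the population of walkers, can be polynomially large in $n$.

We use the following notion of a local method. A number $D\ge1$ is given that
bounds all absolute row and column sums of $\mH$. A \emph{forward step} from
$i$ returns $j$ and the sign of $H_{i,j}$ with probability $|H_{i,j}|/D$, and
fails with the remaining probability. A \emph{backward step} does the same for
$\mH^\top$. For a sparse matrix, a step amounts to reading one row or column.
We can read entries of $\vh$ and $\vb$. We also know $\norm{\vh}_2$ and can
draw $i$ with probability $h_i^2/\norm{\vh}_2^2$, which is trivial when a
single component of $\vx$ is wanted.

\subsection{Our Contributions}
From here on, $\norm{\cdot}$ is the Euclidean or spectral norm, and logarithms
are to base two. We quantify the condition $\rho(\mH^+)<1$ by known numbers
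$\Gamma,\kappa\ge1$ with
\begin{equation}
\label{equ_decay}
\norm{(\mH^+)^\ell}\le\Gamma\,(1-1/\kappa)^\ell\qquad\text{for all }\ell\ge0 .
\end{equation}
Such numbers exist exactly when $\rho(\mH^+)<1$. If $\mH^+$ is symmetric, we
can take $\Gamma=1$ and $\kappa=1/(1-\rho(\mH^+))$.

\begin{theorem}
\label{the_upper}
Assume~\eqref{equ_decay}, and let $n\ge2$ and $0<\epsilon\le1/2$. Put
$w=\log(n\kappa\Gamma D/\epsilon)$ and $m=\log(\kappa w)$. There is a local
method that estimates $\langle\vh,\vx\rangle$ with root mean square error at
most $\epsilon\norm{\vh}\norm{\vb}$ using
\[
\epsilon^{-2}\,D^{14}\;2^{O\left(\sqrt{wm}\,+\,m\log(\Gamma w)\right)}
\]
steps and other operations. It does no preprocessing of $\mH$ and stores
$w^{O(1)}$ indices and numbers.
\end{theorem}

If $\kappa,\Gamma,D$ and $1/\epsilon$ are polylogarithmic in $n$, the cost is
$\exp O(\sqrt{\log n\log\log n})$. Some dependence on $\Gamma$ is necessary.
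For a directed binary tree with unit weights we have $\rho(\mH^+)=0$, yet the
solution at the root is the sum of all entries of $\vb$.

Our second result shows that polylogarithmic cost is impossible, even without
signs.

\begin{theorem}
\label{the_lower}
Let $n$ be large and $\log^3n\le\kappa\le n$. Consider symmetric nonnegative
$n\times n$ matrices $\mH$ with at most six nonzeros per row and
$\rho(\mH)\le1-1/\kappa$. Suppose that a randomized algorithm, given indices
$s$ and $t$, distinguishes $(\mI-\mH)^{-1}_{s,t}=0$ from
$(\mI-\mH)^{-1}_{s,t}\ge1$ with probability $2/3$ for all such $\mH$. Then in
the worst case it reads $\exp\Omega(\sqrt{\log n\log\kappa/\log\log n})$ rows.
\end{theorem}

For these matrices and $\kappa\le n^{1/(\log\log n)^2}$,
Theorem~\ref{the_upper} gives $\exp O(\sqrt{\log n\log\kappa})$. The two
exponents differ by a factor $O(\sqrt{\log\log n})$.

The method rests on one observation. If the row and column sums of a
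nonnegative matrix are far larger than its spectral norm, then little of its
mass lies in both a heavy row and a heavy column. We split the matrix
accordingly, in a way that can be sampled exactly, and alternate such splits
with squaring. The construction works for products of different matrices too.
This gives a subexponential classical simulation of gapped stoquastic
adiabatic computation (Corollary~\ref{cor_adiabatic}).

\subsection{Related Work}
Earlier solvers are either global or local. The global ones include the
multi-way walk~\cite{WG} and the nearly linear time algorithms of Ahmadinejad
et al.~\cite{AJSS}, which rescale an M-matrix to make it diagonally dominant.
Fast local solvers are known for matrices that are already diagonally
dominant, by Andoni, Krauthgamer and Pogrow~\cite{AKP} in the symmetric case
and by~\cite{FLP,KWY} more generally. Without dominance, for a symmetric matrix
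with $d$ nonzeros per row, polynomial approximation reads
$d^{O(\sqrt\kappa\log(\kappa/\epsilon))}$ rows. This bound is at least a power
of $n$ once $\kappa\ge\log^2n$. Montanaro and Shao~\cite{MS} prove that
exponential dependence on the degree of approximation is necessary for
functions of general sparse Hermitian matrices. We know of no earlier
$n^{o(1)}$ bound for walk-summable systems with arbitrary polylogarithmic
$\kappa$.

The closest lower bounds come from quantum computing. Hastings~\cite{Has} and
Gily\'en, Hastings and Vazirani~\cite{GHV} attach nested decoy trees to a graph
to mislead classical algorithms. The latter paper uses a relative of the glued
trees of~\cite{CCD} and obtains a bound of the form
$\exp((\log n)^{1/5-o(1)})$. Section~\ref{sec_lower} follows their plan of
decoy trees and induction on depth. It adds random depths, which give bounded
degree and the exponent $1/2$, and a composition that gives the dependence on
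$\kappa$. Corollary~\ref{cor_adiabatic} shows that for decision problems in
their setting the quantum advantage cannot be exponential in the number of
qubits.

Two ingredients of our method have well-known ancestors. Removing the vertices
of low degree in rounds is the peeling of Barenboim and Elkin~\cite{BE}, and
transforming unknown probabilities by repeated trials is a Bernoulli
factory~\cite{KO}. Yang~\cite{Yang} interleaves squaring with the trimming of
heavy rows, for stochastic matrices and with the aim of saving space.

\section{Splitting a Random Walk}
\label{sec_split}
This section introduces the objects that the method manipulates and the
operations on them. None of the matrices below is ever formed. Each is
represented by two sampling procedures. Inequalities between matrices are
entrywise, and we often use that $0\le\mX\le\mY$ implies
$\norm{\mX}\le\norm{\mY}$.

\subsection{Pieces}
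Let $R,S,\Lambda,M$ be positive numbers. A \emph{piece} of \emph{type}
$(R,S,\Lambda,M)$ and \emph{cost} $Q\ge1$ is a nonnegative $n\times n$ matrix
$\mX$, with all entries at most $\Lambda$ and with $\sum_{i,j}X_{i,j}\le M$,
together with two randomized procedures.
\begin{itemize}
\item The forward sampler, given $i$, returns $j$ with probability $X_{i,j}/R$
and otherwise fails.
\item The backward sampler, given $j$, returns $i$ with probability
$X_{i,j}/S$ and otherwise fails.
\end{itemize}
Each call takes at most $Q$ steps and uses fresh randomness. The existence of
the samplers implies that the row sums of $\mX$ are at most $R$ and the column
sums at most $S$. The product $RS$ controls the variance.

\begin{lemma}
\label{lem_est}
Let $\norm{\vh}=\norm{\vb}=1$. Draw $i$ with probability $h_i^2$ and call the
forward sampler at $i$. Put $Z=Rb_j/h_i$ if it returns $j$, and $Z=0$ if it
fails. Then $\E[Z]=\langle\vh,\mX\vb\rangle$ and $\E[Z^2]\le RS$.
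\end{lemma}

\begin{proof}
The pair $(i,j)$ occurs with probability $h_i^2X_{i,j}/R$. This gives the
mean, and also $\E[Z^2]\le R\sum_{i,j}X_{i,j}b_j^2\le RS$.
\end{proof}

\begin{lemma}
\label{lem_ops}
(a) The sum of at most $p$ pieces of type $(R,S,\Lambda,M)$ is a piece of type
$(pR,pS,p\Lambda,pM)$, whose cost is the largest of their costs.

(b) Let $\mX$ and $\mX'$ have types $(R,S,\Lambda,M)$ and $(R',S',\Lambda',M')$
and costs $Q$ and $Q'$. Then $\mX\mX'$ is a piece of cost $Q+Q'$, and it has
both of the types
\[
(RR',\,SS',\,\Lambda S',\,MR')\qquad\text{and}\qquad
(RR',\,SS',\,R\Lambda',\,SM').
\]
\end{lemma}

\begin{proof}
For (a), put the pieces in $p$ slots, choose a slot uniformly, and call its
sampler. An empty slot fails, and we count this as one step. For (b), call the
two samplers in succession. An entry of $\mX\mX'$ is at most the largest entry
of $\mX$ times a column sum of $\mX'$. The total mass of $\mX\mX'$ is at most
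that of $\mX$ times the largest row sum of $\mX'$. This gives the first type,
and the second follows by transposition.
\end{proof}

\subsection{The Three-way Split}
Multiplying pieces multiplies their values of $RS$, which is why the variance
of an ordinary walk can grow exponentially. The next theorem counters this
growth. Two of its parts have a smaller value of $RS$, and the third has much
less mass when $RS$ is large.

\begin{theorem}
\label{the_split}
Let $\mX$ be a piece of type $(R,S,\Lambda,M)$ and cost $Q$ with
$\norm{\mX}\le\Gamma$, and let $K\ge2$ be an integer. Then $\mX$ is the sum of
three pieces of cost at most $2KQ$ and of types
\[
(R/K,\,S,\,\Lambda,\,M),\qquad (R,\,S/K,\,\Lambda,\,M),\qquad
\Big(R,\,S,\,\Lambda,\,\frac{K\Gamma}{\sqrt{RS}}\,M\Big).
\]
\end{theorem}

\begin{proof}
Let $r_i=\sum_jX_{i,j}/R$ and $c_j=\sum_iX_{i,j}/S$ be the success
probabilities of the two samplers, and put
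\[
\alpha_i=1-(1-r_i)^{K-1},\qquad \beta_j=1-(1-c_j)^{K-1}.
\]
We do not know these numbers. We can nevertheless toss a coin of bias
$\alpha_i$, by calling the forward sampler $K-1$ times at $i$ and checking
whether some call succeeds. Coins of bias $\beta_j$ are obtained in the same
way from the backward sampler. The three parts are
\[
X^{(1)}_{i,j}=(1-\alpha_i)X_{i,j},\qquad
X^{(2)}_{i,j}=\alpha_iX_{i,j}(1-\beta_j),\qquad
X^{(3)}_{i,j}=\alpha_iX_{i,j}\beta_j .
\]
They sum to $\mX$, so the bounds $\Lambda$ and $M$ hold for each. Each part has
samplers with the old normalizations $R$ and $S$: call the sampler of $\mX$,
and accept its result according to the appropriate coins.

For $\mX^{(1)}$ there is a better forward sampler. Call the forward sampler of
$\mX$ at $i$ exactly $K$ times. If exactly one call succeeds, return its
result, and otherwise fail. This returns $j$ with probability
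\[
K(1-r_i)^{K-1}\frac{X_{i,j}}{R}=\frac{X^{(1)}_{i,j}}{R/K}.
\]
For $\mX^{(2)}$, do the same with the backward sampler at $j$, and then accept
the result $i$ with probability $\alpha_i$. This returns $i$ with probability
$X^{(2)}_{i,j}/(S/K)$. Each of the six samplers makes at most $2K-1$ calls to
the samplers of $\mX$.

It remains to bound the mass of $\mX^{(3)}$. Since
$\alpha_i^2\le\alpha_i\le Kr_i$, we have
$\norm{\boldsymbol\alpha}^2\le KM/R$. Likewise
$\norm{\boldsymbol\beta}^2\le KM/S$. Therefore
\[
\sum_{i,j}X^{(3)}_{i,j}=\langle\boldsymbol\alpha,\mX\boldsymbol\beta\rangle
\le\Gamma\norm{\boldsymbol\alpha}\norm{\boldsymbol\beta}
\le\frac{K\Gamma}{\sqrt{RS}}\,M. \qedhere
\]
\end{proof}

\section{The Local Monte Carlo Method}
\label{sec_method}
We first build pieces that approximate a long matrix product. We then bound
their cost and error, and apply the result to linear systems and to adiabatic
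computation.

\subsection{Constructing the Pieces}
\label{sec_construct}
Let $T=2^m\ge2$, and let $\mA_1,\dots,\mA_T$ be nonnegative $n\times n$
matrices in which we can take forward and backward steps. Assume that their row
and column sums are at most $D$, and that for some $\Gamma\ge1$
\begin{equation}
\label{equ_products}
\norm{\mA_a\mA_{a+1}\cdots\mA_b}\le\Gamma\qquad\text{for all }a\le b .
\end{equation}
By padding and by extra rejection we may assume that $n$ and $D$ are powers of
two. For $0<\epsilon\le1/2$ and a large absolute integer constant $w_0$, put
\begin{equation}
\label{equ_param}
w=w_0+4\lceil\log(nT\Gamma D/\epsilon)\rceil,\qquad
\theta=\big\lceil\sqrt{w/m}+\log\Gamma+30\log w\big\rceil .
\end{equation}
Then $m\le w$, $20\le\theta\le w$ and $2^\theta\ge2^{10}\Gamma$.
Algorithm~\ref{alg_reduce} splits pieces until they either have small variance
or are negligible.

\medskip
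\begin{algorithm}[H]
\KwData{a list of pieces of distinct types, each of norm at most $\Gamma$}
\KwResult{pieces with $RS\le2^{4\theta}$}
\While{the list is not empty}{
discard every piece with $\min(R,S,\Lambda,M)<2^{-w}$\;
move every piece with $RS\le2^{4\theta}$ to the output\;
split every remaining piece by Theorem~\ref{the_split} with $K=64$, and give
its third part the mass bound $2^{-\theta-4}M$\;
group the parts by type, and sum each group by Lemma~\ref{lem_ops}(a) with
$p=4$\;
let these sums be the new list\;
}
\caption{Reduce the variance of a list of pieces}
\label{alg_reduce}
\end{algorithm}
\medskip

The mass bound is valid because a piece that is split has
$64\Gamma/\sqrt{RS}\le64\Gamma2^{-2\theta}\le2^{-\theta-4}$. Each of the three
parts changes the type by a fixed injective map, so a group has at most three
members. We use $p=4$ for every group, so the new types are again distinct.

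For a dyadic interval $J\subseteq\{1,\dots,T\}$, let $\mA_J$ be the ordered
product of the $\mA_a$ with $a\in J$. We define a collection $\mathcal{P}_J$ of
pieces as the output of Algorithm~\ref{alg_reduce} on the following input.
\begin{itemize}
\item If $J=\{a\}$, the input is $\mA_a$, with type $(D,D,D,nD)$ and cost $1$.
\item If $J$ has halves $J'$ and $J''$, form all products $\mX\mX'$ with
$\mX\in\mathcal{P}_{J'}$ and $\mX'\in\mathcal{P}_{J''}$. Give each the type
from Lemma~\ref{lem_ops}(b) whose last two coordinates have the smaller
product. Group them by type and sum each group with $p=2^\theta$. These sums
are the input.
\end{itemize}
Lemma~\ref{lem_cost} shows that there are at most $2^\theta$ products, so the
sums are legitimate. By induction, the pieces on any list for $J$ sum to at
most $\mA_J$, so their norms are at most $\Gamma$. All coordinates of all
types are integer powers of two.

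Every decision in this construction depends on the types alone. The types
depend on $n,T,\Gamma,D,\epsilon$ and $|J|$, but not on the matrices. The
construction therefore only writes a recursive sampling program, and the
matrices are first touched when that program runs.

\subsection{Cost and Error Analysis}
A single split can multiply the cost by $128$. We show that the splits that
reduce the mass draw on one budget, which is shared by all $m$ levels. The
budget is measured by $\Lambda M$, because Lemma~\ref{lem_ops}(b) lets a
product inherit a small value of $\Lambda M$ from either factor.

\begin{lemma}
\label{lem_cost}
For each $J$, Algorithm~\ref{alg_reduce} stops after $O(w^2)$ rounds. It
outputs at most $w^{15}$ pieces and discards at most $w^{31}$. Every output
piece has cost at most $D^{14}2^{O(w/\theta+m\theta)}$.
\end{lemma}

\begin{proof}
For a piece of type $(R,S,\Lambda,M)$ write
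\[
u=\log(RS),\qquad v=\log(\Lambda M),\qquad \Psi=u+5v/\theta .
\]
We use induction on $i=\log|J|$. Along with the lemma we prove that every piece
on the list at the start of a round satisfies
\begin{equation}
\label{equ_invariant}
u\ge0\qquad\text{and}\qquad
\tfrac17\log Q+\Psi\le\gamma_i:=2\log D+15w/\theta+12\theta i .
\end{equation}

\emph{The input list.} For $i=0$ we have $Q=1$, $u=2\log D$ and $v\le3w$,
so~\eqref{equ_invariant} holds. For $i\ge1$ there are at most
$w^{30}\le2^\theta$ products. Consider one of them, and let $v_*$ be the
smaller value of $v$ among its two factors. Both factors have
$0\le u\le4\theta$, so both have
$\frac17\log Q\le\gamma_{i-1}-5v_*/\theta$. The product has $0\le u\le8\theta$
and $v\le v_*+4\theta$, and its cost is at most twice the larger of the two
costs. Summing a group adds $2\theta$ to $u$ and to $v$. Apply these bounds to
the most expensive product in the group. The sum then satisfies
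\[
\tfrac17\log Q+\Psi\le\gamma_{i-1}+1+10\theta+30\le\gamma_i .
\]

\emph{One round.} Compare a piece on the new list with any piece that
contributed a part to it. If that was a first or second part, then $u$ has
changed by $-6+4=-2$ and $v$ by $4$. If it was a third part, then $u$ has
changed by $4$ and $v$ by $-\theta$. Since $\theta\ge20$, in both cases $\Psi$
has dropped by at least one. The cost of a part is at most $2^7$ times the cost
of the piece it came from. Only pieces with $u>4\theta$ are split, so $u$ stays
nonnegative. Hence~\eqref{equ_invariant} is preserved.

\emph{Consequences.} A piece that is not discarded has $v\ge-2w$, so
$\Psi\ge-10w/\theta$. Then~\eqref{equ_invariant} gives
$\log Q\le7(\gamma_m+10w/\theta)$, which is the cost bound. The largest value
of $\Psi$ on the list starts at no more than $\gamma_m=O(w^2)$ and drops by at
least one per round, so there are $O(w^2)$ rounds.

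A piece that is not discarded also has $u=O(w^2)$ and
$v\le\theta\gamma_m/5=O(w^3)$. The logarithms of its four coordinates are
integers that are at least $-w$, so each has $O(w^3)$ possible values. Thus
there are $O(w^{12})$ such pieces in a round. Over all rounds there are
$O(w^{14})$, which is at most $w^{15}$ if $w_0$ is large. A discarded piece
is either on the input list or contains a part of one of these. So at most
$w^{30}+3w^{15}\le w^{31}$ pieces are discarded.
\end{proof}

\begin{theorem}
\label{the_product}
Under the assumptions of Section~\ref{sec_construct}, we can estimate
$\langle\vh,\mA_1\cdots\mA_T\vb\rangle$ with root mean square error at most
$\epsilon\norm{\vh}\norm{\vb}$ in
$\epsilon^{-2}D^{14}2^{O(\sqrt{wm}+m\log(\Gamma w))}$ steps and other
operations, storing $w^{O(1)}$ indices and numbers.
\end{theorem}

\begin{proof}
The estimator will be linear in $\vb$, so we may assume
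$\norm{\vh}=\norm{\vb}=1$. Let $\tilde{\mA}_J$ be the sum of the pieces in
$\mathcal{P}_J$, and let $\mF_J$ be the sum of the pieces discarded at $J$.
Splits and sums are exact. So $\tilde{\mA}_J=\mA_J-\mF_J$ if $|J|=1$, and
$\tilde{\mA}_J=\tilde{\mA}_{J'}\tilde{\mA}_{J''}-\mF_J$ otherwise. In the
second case
\[
0\le\mA_J-\tilde{\mA}_J\le
(\mA_{J'}-\tilde{\mA}_{J'})\mA_{J''}+\mA_{J'}(\mA_{J''}-\tilde{\mA}_{J''})+\mF_J .
\]
Unroll this inequality from $J=\{1,\dots,T\}$. The error is at most a sum of
fewer than $2T$ terms, each of which is some $\mF_J$ multiplied on both sides
by a possibly empty product of consecutive factors. All entries of a discarded
piece are below $2^{-w}$, so its norm is at most $n2^{-w}$.
By~\eqref{equ_products} and~\eqref{equ_param}, the error has norm at most
$2T\Gamma^2w^{31}n2^{-w}\le\epsilon/2$.

Apply Lemma~\ref{lem_est} independently to every piece in
$\mathcal{P}_{\{1,\dots,T\}}$ and add the results. The sum has bias at most
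$\epsilon/2$ and variance at most $w^{15}2^{4\theta}\le2^{5\theta}$. The mean
of $\lceil2^{5\theta+1}/\epsilon^2\rceil$ independent repetitions has the
required error. The number of steps follows from Lemma~\ref{lem_cost}, since
\[
w/\theta+m\theta=O\big(\sqrt{wm}+m\log(\Gamma w)\big).
\]
The tables of types for all $m+1$ interval lengths have size $w^{O(1)}$, and
the recursion has depth $w^{O(1)}$. This bounds the storage and the overhead
per step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the_upper}]
We remove the signs by the usual doubling. Put
\[
\mA=\frac12\begin{pmatrix}\mH^++\mH&\mH^+-\mH\\ \mH^+-\mH&\mH^++\mH\end{pmatrix},
\qquad
\vh'=\begin{pmatrix}\vh\\0\end{pmatrix},\qquad
\vb'=\begin{pmatrix}\vb\\-\vb\end{pmatrix}.
\]
The matrix $\mA$ is nonnegative, a step in $\mA$ is one step in $\mH$, and
$\langle\vh',\mA^\ell\vb'\rangle=\langle\vh,\mH^\ell\vb\rangle$. Moreover,
$\mA$ is orthogonally similar to $\mH^+\oplus\mH$, so
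$\norm{\mA^\ell}=\norm{(\mH^+)^\ell}\le\Gamma$.

Let $T$ be the least power of two with $T\ge\kappa\ln(2\Gamma\kappa/\epsilon)$.
By~\eqref{equ_decay}, the terms of the Neumann series with $\ell\ge T$
contribute at most $\frac\epsilon2\norm{\vh}\norm{\vb}$. For each $\ell<T$,
apply Theorem~\ref{the_product} with accuracy $\epsilon/(4T)$ to $\ell$ copies
of $\mA$ followed by $T-\ell$ copies of the identity. Add the $T$ estimates.
Since $\norm{\vb'}=\sqrt2\norm{\vb}$, the total error is at most
$\epsilon\norm{\vh}\norm{\vb}$. The parameters $w$ and $m$ of
Theorem~\ref{the_product} are at most constant multiples of those in
Theorem~\ref{the_upper}, and the additional factor $O(T^3)$ is $2^{O(m)}$.
\end{proof}

\subsection{Stoquastic Adiabatic Computation}
Up to a multiple of the identity, a stoquastic Hamiltonian on $q$ qubits is
$-\mA$ for a symmetric nonnegative matrix $\mA$ of order $2^q$. Its ground
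state is the Perron vector of $\mA$. In this subsection, ``polynomial'' means
bounded by a known polynomial in $q$.

\begin{corollary}
\label{cor_adiabatic}
Let $\mA(\tau)$, $0\le\tau\le1$, be symmetric nonnegative matrices of order
$2^q$. Assume that their rows can be listed in polynomial time and have
polynomial sums, that $\tau\mapsto\mA(\tau)$ has a polynomial Lipschitz
constant, and that the two largest eigenvalues always differ by at least an
inverse polynomial. Let $\vphi(\tau)$ be the unit Perron vector, and let
$\vphi(0)$ be a given basis vector or the uniform vector. Then for any set $U$
of indices that is decidable in polynomial time, $\sum_{i\in U}\phi_i(1)^2$ can
be estimated to inverse-polynomial additive error, with probability $2/3$, in
time $2^{O(\sqrt{q\log q})}$.
\end{corollary}

\begin{proof}
Replacing $\mA$ by $(3\mI+\mA/D)/4$, where $D$ bounds the row sums, puts all
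eigenvalues in $[1/2,1]$. Let $\mA_i=\mA(i/N)$ have Perron pair
$(\lambda_i,\vphi_i)$. By the gap and Lipschitz assumptions, the angle between
$\vphi_{i-1}$ and $\vphi_i$ is at most a polynomial divided by $N$. So a
polynomial $N$ gives $\langle\vphi_{i-1},\vphi_i\rangle\ge1-1/(2N)$. Choose a
polynomial $L$ with
$\norm{(\mA_i/\lambda_i)^L-\vphi_i\vphi_i^\top}\le2^{-q}$ for all $i$.

We successively find numbers $z_i$ with $|z_i/\lambda_i-1|\le1/(10NL)$. Given
$z_1,\dots,z_i$, the vector
\[
\vf_i=(\mA_i/z_i)^L\cdots(\mA_1/z_1)^L\vphi_0
\]
is within $O(N2^{-q})$ of $c\vphi_i$ for some $c\in[1/4,2]$. To find $z_i$ from
the earlier values, consider
$y(z)=\langle\vf_{i-1},(\mA_i/z)^{L'}\vf_{i-1}\rangle$. For large $q$,
\[
\tfrac1{100}(\lambda_i/z)^{L'}\le y(z)\le5(\lambda_i/z)^{L'} .
\]
For $z=(1-1/L')^r$ and $r=0,1,2,\dots$, estimate $y(z)$ to within $1/400$, and
stop when the estimate exceeds $1/200$. We stop no later than at the first
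$z\le\lambda_i$, and when we stop $(\lambda_i/z)^{L'}\ge1/2000$. Hence
$|z/\lambda_i-1|=O(1/L')$, and $L'=O(NL)$ suffices. Finally, estimate
$\langle\vf_N,\vf_N\rangle$ and $\langle\vf_N,\mI_U\vf_N\rangle$, where $\mI_U$
is the diagonal indicator matrix of $U$, and divide the second by the first.

We have estimated polynomially many quantities. Each has the form in
Theorem~\ref{the_product}, with $\vh=\vb=\vphi_0$, $\Gamma=O(1)$, and
polynomial $T$, $D$ and $1/\epsilon$. So $w=O(q)$ and $m=O(\log q)$. Taking
medians of repeated runs makes all the estimates accurate with probability
$2/3$.
\end{proof}

\section{Limits of Local Methods}
\label{sec_lower}
We now prove Theorem~\ref{the_lower}. Section~\ref{sec_tree} describes a tree
in which it is hard to go deep. Section~\ref{sec_base} hides a
well-conditioned system among such trees, and Section~\ref{sec_compose}
composes this system with itself.

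An \emph{explorer} is a randomized algorithm that may only query vertices it
has already seen. We say that a goal in a random graph has \emph{rate} $p$ if
every explorer reaches it with probability at most $p\,\E[Q]$, where $Q$ is its
number of queries. Rates are convenient when an experiment contains many
independent copies of the graph. Condition on everything outside one copy,
apply the bound to the queries made in that copy up to reaching its goal, and
sum over the copies. This gives
\begin{equation}
\label{equ_copies}
\E[\text{number of copies in which the goal is reached}]
\le p\,\E[\text{total number of queries}].
\end{equation}

\subsection{A Tree with Delayed Dead Ends}
\label{sec_tree}
Let $k$ be a large integer and $\Delta=8k$. Start from the infinite rooted tree
in which each vertex has four children. Each vertex independently \emph{marks}
a uniformly random child and draws a uniform \emph{label} from
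$\{1,\dots,k\}$. For every vertex with label $j$ and marked child $y$, delete
all descendants of $y$ at distance at least $2j\Delta$ from $y$. Call the
result $\mathcal{T}$. Every vertex of $\mathcal{T}$ has four children or none.
An explorer starts at the root, and a query returns the children of a vertex.
Marks and labels are hidden.

\begin{lemma}
\label{lem_tree}
Finding a vertex at depth $2k\Delta$ in $\mathcal{T}$ has rate
$2^{-\Omega(k)}$.
\end{lemma}

\begin{proof}
Let $p_j$ be the least rate for finding a vertex at depth $(2j+1)\Delta$.
Clearly $p_0\le1$. We show that
\begin{equation}
\label{equ_rate}
p_j\le\tfrac34p_{j-1}+2^{-\Delta}\qquad\text{for }1\le j\le k/256 .
\end{equation}
The lemma follows by taking $j=\lfloor k/256\rfloor$.

Let $N$ be the number of vertices at depth $\Delta$ below which the explorer
finds a vertex at depth $2j\Delta$. The subtrees at depth $\Delta$ are
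independent copies of $\mathcal{T}$, cut off at depths determined by the marks
and labels above them. So~\eqref{equ_copies} gives $\E[N]\le p_{j-1}\E[Q]$.

Call a vertex \emph{low} if its label is less than $j$. Let $\mathcal{B}$ be
the event that some vertex at depth $\Delta$ has at least $\Delta/2$ low proper
ancestors. Then
$\Pr(\mathcal{B})\le4^\Delta2^\Delta256^{-\Delta/2}=2^{-\Delta}$.

Condition on the explorer's coins, on the set of low vertices, and on their
marks and labels. This determines $\mathcal{B}$, and it determines
$\mathcal{T}$ down to depth $2j\Delta$. It therefore determines whether
$N\ge1$, and if so, the first vertex $y$ that is counted by $N$. Each proper
ancestor of $y$ that is not low has label $j$ and marks its child in the
direction of $y$ with probability at least $1/(4k)$, independently of the
others. If this happens for some ancestor, then $y$ has no descendant at depth
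$(2j+1)\Delta$, and success requires $N\ge2$. Outside $\mathcal{B}$, it happens
for no ancestor with probability at most $(1-1/(4k))^{\Delta/2}\le1/2$.

The event $Q\ge1$ is independent of the tree. Hence the probability of success
is at most
\[
\Pr(N\ge2)+\tfrac12\Pr(N\ge1)+2^{-\Delta}\Pr(Q\ge1)
\le\tfrac34\E[N]+2^{-\Delta}\E[Q],
\]
where we used $\Pr(N\ge2)\le\Pr(N\ge1)$. This proves~\eqref{equ_rate}.
\end{proof}

\subsection{A Hard Linear System}
\label{sec_base}
We identify a symmetric nonnegative matrix with a weighted graph, and control
its conditioning by elimination.

\begin{lemma}
\label{lem_schur}
Let $\mH$ be symmetric and nonnegative, with blocks
$\mH_{11},\mH_{12},\mH_{21},\mH_{22}$. Suppose that $\mI-\mH_{22}$ is positive
definite with inverse $\mG_2$, and that
$\mS=\mI-\mH_{11}-\mH_{12}\mG_2\mH_{21}$ is positive definite. Then
$\rho(\mH)<1$, the first diagonal block of $(\mI-\mH)^{-1}$ is $\mS^{-1}$, and
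\[
1/(1-\rho(\mH))=\norm{(\mI-\mH)^{-1}}\le4\norm{\mS^{-1}}\norm{\mG_2}.
\]
\end{lemma}

\begin{proof}
The matrix $\mI-\mH$ is positive definite, and $\rho(\mH)$ is the largest
eigenvalue of $\mH$ by the Perron--Frobenius theorem. Since $\mS$ is positive
definite,
\[
\norm{\mH_{12}\mG_2}^2\le\norm{\mG_2}\norm{\mH_{12}\mG_2\mH_{21}}
\le\norm{\mG_2}\norm{\mI-\mH_{11}}\le2\norm{\mG_2}.
\]
The block inversion formula identifies the first block, and it bounds the norm
of the inverse by $\norm{\mG_2}+\norm{\mS^{-1}}(1+2\norm{\mG_2})$. Both
$\norm{\mG_2}$ and $\norm{\mS^{-1}}$ are at least one, because the diagonal
entries of these matrices are.
\end{proof}

Put $L=2k\Delta=16k^2$. The \emph{skeleton} has layers $1,\dots,8L-1$. Layer
$i$ has one vertex for $i\le L$, has $2^{i-L}$ vertices for $L\le i\le2L$, and
has $2^L$ vertices for $2L\le i\le4L$. Layers $i$ and $8L-i$ have the same
size. The \emph{terminals} $s$ and $t$ are the vertices in layers $L$ and $7L$.
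Define a matrix $\mB$ by joining consecutive layers as follows.
\begin{itemize}
\item Two layers of size one are joined by an edge of weight $1/2$.
\item If one layer is twice as large as the other, they are joined as in a
binary tree, by edges of weight $1/(2\sqrt2)$.
\item Two layers of size $2^L$ are joined by two independent uniform perfect
matchings, with edges of weight $1/4$. The weights of parallel edges add.
\end{itemize}
The normalized indicator vectors of the layers span an invariant subspace of
$\mB$. On it, $\mB$ acts as a path with all weights $1/2$. This subspace
contains a positive eigenvector, so the standard formulas for a path give
\begin{equation}
\label{equ_path}
\norm{\mB}=\cos\frac{\pi}{8L},\qquad
(\mI-\mB)^{-1}_{s,t}=\frac L4,\qquad
(\mI-\mB)^{-1}_{s,s}=(\mI-\mB)^{-1}_{t,t}=\frac{7L}4 .
\end{equation}

Call the vertices in layers $2L<i<6L$ \emph{middle} vertices. Give each of them
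a uniform label and one new neighbor, which we regard as its marked child.
Below this child grow a four-ary tree with marks and labels, and apply the
deletion rule of Section~\ref{sec_tree}. What remains is a \emph{decoy tree} of
depth less than $L$. The matrix $\mH^{(1)}$ consists of
\begin{itemize}
\item the skeleton, with weights $\frac{12}{13}\mB$;
\item the decoy edges, including those that attach the trees, with weight
$3/13$;
\item a loop of weight $4/13$ at every decoy leaf, and a loop of weight $1/13$
at every skeleton vertex that is not a middle vertex.
\end{itemize}
Its row sums are at most $2$. Middle vertices and internal decoy vertices both
have five edges of weight $3/13$ and no loop.

To explore a graph with terminals, give its vertices independent uniform names
in $[0,1]$. A query returns the row of a vertex, that is, the names of its
neighbors and the weights. The rows of $s$ and $t$ are given free of charge.
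The explorer \emph{connects} the terminals if the edges it has seen contain a
path from $s$ to $t$.

\begin{lemma}
\label{lem_base}
The matrix $\mH^{(1)}$ has order $2^{O(k^2)}$ and spectral radius less than
one. The inverse $\mG=(\mI-\mH^{(1)})^{-1}$ satisfies $\norm{\mG}=O(k^4)$,
$G_{s,t}=13L/48$ and $G_{s,s}=G_{t,t}=7G_{s,t}$. Connecting the terminals has
rate $p=2^{-\Omega(k)}$.
\end{lemma}

\begin{proof}
The bound on the order is immediate. On the decoy vertices, consider the
positive vector with entries $2^{-\text{depth}}$. The decoy block of
$\mH^{(1)}$ multiplies each of its entries by at most $12/13$. So this block
has norm at most $12/13$.

Eliminate the decoys, starting at the leaves. A leaf has pivot $9/13$ and adds
$(3/13)^2/(9/13)=1/13$ to the loop of its parent. An internal decoy vertex has
four children, so its pivot is again $9/13$. In the end every skeleton vertex
has a loop of weight $1/13$, and the Schur complement is exactly
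$\frac{12}{13}(\mI-\mB)$. The claims about $\mG$ follow from
Lemma~\ref{lem_schur} and~\eqref{equ_path}.

For the rate, stop the explorer after $2^k$ queries. This loses probability at
most $2^{-k}\E[Q]$. Expose the matching edges only when they are queried. Call
it a \emph{collision} if a newly exposed edge leads to a middle vertex that has
already been seen. Each query causes a collision with conditional probability
$O(2^{k-L})$. Up to an event of probability $O(2^{k-L})\E[Q]$, we may therefore
pass to an ideal experiment in which every newly exposed edge into a middle
layer leads to a fresh vertex.

In the ideal experiment, the middle and decoy vertices seen so far form a
forest, whose roots lie in layers $2L+1$ and $6L-1$. Call a skeleton vertex of
this forest \emph{central} if it lies in layer $4L$ and none of its proper
ancestors does. Consider the subtree below a central vertex, down to depth $L$.
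Each skeleton vertex in it has three skeleton children and one marked decoy
child, and their order by name is uniformly random. The layers of these
vertices are not visible in their rows. So down to depth $L$ these subtrees
are independent copies of $\mathcal{T}$, and they are independent of the rest
of the experiment until depth $L$ is reached in one of them. Stop the
experiment at that moment.

A path from $s$ to $t$ crosses all the middle layers within one tree of the
forest. That tree then has a branch that passes through a central vertex and
continues for at least $L$ more edges. By Lemma~\ref{lem_tree}
and~\eqref{equ_copies}, this has probability at most $2^{-\Omega(k)}\E[Q]$.
\end{proof}

\subsection{Larger Condition Numbers}
\label{sec_compose}
To obtain the dependence on $\kappa$, we make every edge hard to cross.

\begin{lemma}
\label{lem_compose}
For every $j\ge1$ there is a random symmetric nonnegative matrix $\mH^{(j)}$
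with terminals $s$ and $t$, of order $2^{O(jk^2)}$ and with at most six
nonzeros per row, such that:
\begin{itemize}
\item[(a)] $\rho(\mH^{(j)})\le1-(Ck^4)^{-j}$ for an absolute constant $C$;
\item[(b)] the $(s,t)$ entry of $(\mI-\mH^{(j)})^{-1}$ is a nonrandom number
$g_j\ge1$, and the $(s,s)$ and $(t,t)$ entries equal $7g_j$;
\item[(c)] connecting the terminals has rate $p^j$, with $p$ as in
Lemma~\ref{lem_base}.
\end{itemize}
\end{lemma}

\begin{proof}
The case $j=1$ is Lemma~\ref{lem_base}. For $j\ge2$, draw an \emph{outer}
matrix $\mH=\mH^{(1)}$. Replace each edge $\{y,z\}$ with $y\ne z$ by an
independent \emph{inner} copy of $\mH^{(j-1)}$. Join one terminal of the copy
to $y$ and the other to $z$, by edges of weight $\sqrt{H_{y,z}/(16g_{j-1})}$.
The orientation does not matter, because at every level the distribution is
symmetric in the two terminals. Replace the loop at each outer vertex $y$ by
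one of weight
\[
\frac{15}{16}+\frac1{16}H_{y,y}-\frac7{16}\sum_{z\ne y}H_{y,z},
\]
which is positive because the row sums of $\mH$ are at most $2$. The terminals
of $\mH^{(j)}$ are the outer terminals. A terminal has two neighbors before it
is attached, so every vertex still has at most five neighbors and one loop.

By (b) for $j-1$, eliminating the inner copies leaves the Schur complement
$(\mI-\mH)/16$. Lemmas~\ref{lem_schur} and~\ref{lem_base} now give (a) and (b),
with $g_j=16g_1$.

For (c), take an explorer of $\mH^{(j)}$, and let $Q'$ be the number of
distinct outer vertices other than $s$ and $t$ that it queries. An explorer of
$\mH$ can simulate it with $Q'$ queries, by generating the inner copies itself.
A copy can only be entered from an outer endpoint whose row is known. So if the
first explorer connects the terminals, then so does the second. This has
probability at most $p\,\E[Q']$.

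An outer vertex other than $s$ and $t$ is first seen from the adjacent terminal
of some inner copy. At that time the copy has been entered only from its other
terminal, so its two terminals have been connected. Different outer vertices
give different copies. By~\eqref{equ_copies}, $\E[Q']\le p^{j-1}\E[Q]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the_lower}]
For a small constant $c>0$, take
\[
j=\Big\lfloor\frac{\log\kappa}{3\log\log n}\Big\rfloor\ge1,\qquad
k=\big\lfloor c\sqrt{(\log n)/j}\big\rfloor .
\]
Since $\kappa\le n$, the number $k$ tends to infinity with $n$. The matrix
$\mH^{(j)}$ has order at most $\sqrt n$, and
$(Ck^4)^j\le(\log n)^{3j}\le\kappa$.

Place the vertices at random distinct positions in
$\{1,\dots,\lfloor n/2\rfloor\}$, and draw independent uniform signs $\xi_y$.
Define $\mH$ on pairs consisting of a position and a sign $a$, by joining
$(y,a)$ to $(z,a\xi_y\xi_z)$ with weight $H^{(j)}_{y,z}$. All other rows are
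zero. Then $\mH$ consists of two disjoint copies of $\mH^{(j)}$. The entry of
$(\mI-\mH)^{-1}$ at $(s,+),(t,+)$ is $g_j\ge1$ if $\xi_s=\xi_t$, and is zero
otherwise.

Consider an algorithm that reads $Q\le n^{1/4}$ rows. The probability that it
ever hits an occupied position that it has not yet seen is $O(Q/\sqrt n)$.
Apart from this event, it can be simulated by an explorer of $\mH^{(j)}$ that
draws the positions and signs itself. The algorithm learns about the signs only
through the products $\xi_y\xi_z$ on the edges it has seen. If these edges do
not connect the terminals, then flipping all signs in the component of $t$
changes the answer and leaves its view unchanged. So it is correct with
probability at most $\frac12+p^jQ+O(n^{-1/4})$. Success probability $2/3$
therefore requires $Q\ge\min(n^{1/4},p^{-j}/10)$. Finally,
\[
\log(p^{-j})=\Omega(jk)=\Omega\big(\sqrt{\log n\log\kappa/\log\log n}\big),
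\]
and $\log n^{1/4}$ is at least of this order because $\kappa\le n$.
\end{proof}

\section{Conclusion}
\label{sec_con}
For sparse symmetric systems in which $1/(1-\rho(\mH^+))$ is polylogarithmic,
the global work of the multi-way method can be replaced by
$\exp((\log n)^{1/2+o(1)})$ local steps, and the exponent $1/2$ cannot be
lowered. The method needs access to columns as well as rows, and its error is
measured against the Euclidean norms of $\vh$ and $\vb$. Our results are
asymptotic. The constants in the exponent are large, and we report no numerical
experiments. It remains open to close the gap of $\sqrt{\log\log n}$ between
the two exponents, and to decide whether the factor $\Gamma^{O(m)}$ for
nonsymmetric matrices can be replaced by a fixed power of $\Gamma$.

\end{document}
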